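# One Spare Item and a Few Movers: Exact Incentives and Near Efficiency in Thick Random Online Housing Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online housing market of Lesca (2025), agents may misreport their preferences, arrive late or leave early. The only nontrivial mechanism given there that resists all three manipulations holds a single round of exchanges. We show that one spare item allows such a mechanism to keep trading, and to do so nearly efficiently. Our mechanism is exactly incentive compatible and individually rational on every instance. Its efficiency guarantee concerns random markets: agents are i.i.d., arrive at uniform times in $[0,T]$ and stay between $1$ and $L$ time units, and the owner of any item ranks it last with probability at least a fixed $\varphi>0$. If $T$ is large and the arrival rate exceeds a large multiple of $\ln T$, the allocation is in expectation an $\varepsilon$-approximate competitive equilibrium. The mechanism does not know the distribution of preferences, and the bounds do not depend on the number of different items. The theorem fails if either the spare item or the condition $\varphi>0$ is dropped.

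## 1. Introduction

In a housing market, each agent owns one indivisible item and hopes to trade it for a better one, without money (Shapley & Scarf, 1974). When everybody is present at once, Gale's top trading cycle (TTC) procedure settles the problem. It computes a competitive equilibrium (Roth & Postlewaite, 1977), and it is the only efficient, individually rational and strategy-proof mechanism (Ma, 1994).

On an exchange platform, however, participants come and go. Lesca (2025) models this with arrival and departure times, and calls a mechanism strongly incentive compatible if nobody gains by misreporting her preferences or shortening her stay. His mechanism with this property runs TTC once, on agents present at a single moment. He asks for strongly incentive compatible mechanisms that trade more, for procedures in which agents trade repeatedly, and for an analysis under random arrivals.

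We address these questions after one change to the model: the platform starts with a spare item, such as a vacant room or a donated book, and may end with any item. We also rely on *movers*, that is, agents who rank their own item last. A tenant who must leave her room is one example, and a reader who has finished her book is another. Nobody is forced to accept an item, and agents may lie about being movers.

Our main result, Theorem 4, is an online mechanism that is individually rational and strongly incentive compatible on all instances, and nearly efficient in thick random markets. For efficiency, we assume that agents are i.i.d., arrive uniformly over a long horizon $T$, and stay between $1$ and $L$ time units. We also assume that the owner of any item is a mover with probability at least $\varphi$, an arbitrarily small constant. An arrival rate that is a large multiple of $\ln T$ is then enough. There are prices and budgets under which, on average, only an $\varepsilon$ fraction of all items are both affordable to an agent and better than what she receives. Apart from the movers, the joint distribution of endowments, rankings and stays is arbitrary and unknown to the mechanism. All items may be different.

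The spare item starts a chain of swaps. A chain is ordinarily manipulable, because what an agent takes today changes what reaches her tomorrow. Our main idea is to route the chain regularly through a mover who will soon leave. She accepts whatever arrives and releases her own item, which erases the effect of earlier choices. Prices learned from a sample then keep the mix of circulating items stable, so that almost every agent gets a wide choice within her budget.

### Outline

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 introduces the relay procedure and proves its incentive properties. Section 5 proves the main theorem. Section 6 gives explicit rates for independent tastes, including one without the assumption on movers. Section 7 shows that neither the spare item nor the movers can be dropped from the main theorem.

## 2. Related Works

### 2.1 Vacancies and Chains

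Abdulkadiroğlu and Sönmez (1999) extend TTC to static markets with vacant houses, and Ekici and Yenmez (2026) determine when exchange rights can be combined with priorities for vacancies. Kurino (2014) studies overlapping generations of tenants, whose timing is not strategic. Oren and Roth (2021) study the repeated exchange of durable goods within a fixed population.

Chains started by an altruistic donor are used in kidney exchange (Rees et al., 2009), and they reduce waiting times in dynamic barter (Anderson, Ashlagi, Gamarnik, & Kanoria, 2017). Csáji and Nguyen (2026) use a few altruistic donors to restore the core of a static market. We borrow the chain from this literature. We know of no earlier use of it to obtain incentives for arrival and departure times.

### 2.2 Online Mechanisms and Prices

Late arrivals and early departures are standard manipulations in online auctions (Hajiaghayi, Kleinberg, Mahdian, & Parkes, 2005) and double auctions (Bredin, Parkes, & Duong, 2007). Those mechanisms use money, but we follow their principle that a longer stay should only enlarge an agent's options. Highsmith (2026) uses large-market prices for online matching.

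Perturbed and random budgets are known devices for clearing markets with ordinal preferences (Budish, 2011; Nguyen, Teytelboym, & Vardi, 2025; Nguyen, 2026). Learning prices from early arrivals is also standard (Devanur & Hayes, 2009). Our classification of items adapts the sampling method of Goldreich, Goldwasser, and Ron (1998) and the weak regularity of Frieze and Kannan (1999). Section 5.2 is a propagation of chaos argument (Sznitman, 1991).

## 3. Preliminary

Let $U$ be a finite catalogue of items. The *spare item* $e_0\notin U$ is in the market from the start. Agents have identifiers in $N=\{1,\dots,n\}$. Agent $i$ brings an endowment $e_i\in U$, is present during the window $(a_i,d_i)$, and has a strict ranking $\succ_i$ of $U\cup\{e_0\}$. An instance $I$ lists these data for a subset of $N$, and $I_{<t}$ is its restriction to the agents with $a_i<t$.

Two agents may bring interchangeable copies of the same item. This lets us draw agents independently, and copies are unlikely when endowments are spread over a large enough catalogue. An allocation $M$ gives each agent $i$ a separate item, which is either the spare item or was brought before $d_i$. One item is left over.

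Unlike in Lesca (2025), identifiers are fixed names and not arrival ranks. Identifiers and endowments cannot be misreported. On arrival, an agent reports her departure time and her ranking of the whole catalogue.

**Definition 1** (Lesca, 2025). An exchange algorithm $\mathcal A$ is *online* if $\mathcal A_i(I)=\mathcal A_i(I_{<d_i})$ for all $I$ and $i$. It is *individually rational* (IR) if $\mathcal A_i(I)\succeq_i e_i$ for all $I$ and $i$. It is *strongly incentive compatible* (SIC) if $\mathcal A_i(I)\succeq_i\mathcal A_i(I')$ whenever $I'$ arises from $I$ by replacing the ranking of $i$ with any ranking and her window with any subwindow.

We say that a randomized algorithm has these properties only if it has them for every outcome of its coins. Efficiency is measured in the following model.

**Definition 2.** An agent is a *mover* if she ranks her endowment last. Let $L,T$ be positive integers and let $\varphi\in(0,1]$. In an *$(L,\varphi)$-random market*, the $n$ agents draw their types $(e,\succ,\ell)$ independently from a distribution $\mathcal D$ such that
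$$1\le \ell\le L\qquad\text{and}\qquad \Pr(\text{mover},\ e=x)\ge\varphi\Pr(e=x)\quad\text{for all }x\in U.$$
Arrival times are uniform on $[0,T]$ and independent of each other and of the types, and $d_i=a_i+\ell_i$. We write $\pi$ for the law of $e$ and $m=n/T$ for the arrival rate.

**Definition 3.** Prices $p:U\cup\{e_0\}\to\mathbb R$ and budgets $(b_i)_{i\in N}$ *support* $M$ if $p(e_i)\le b_i$ and $p(M(i))\le b_i$ for every $i$. The *defect* of $M$ is the minimum, over supporting prices and budgets, of
$$\frac1{n^2}\,\bigl|\{(i,j)\in N\times\{0,\dots,n\}:\ p(e_j)\le b_i,\ e_j\succ_i M(i)\}\bigr|.$$

Defect zero means a competitive equilibrium in which a budget may exceed the price of the endowment. With distinct endowments, offline TTC achieves it. The defect counts all items, including those that an agent never meets. A small defect gives approximate forms of core stability and Pareto optimality, although it disregards gains that rely on a tiny fraction of the items.

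**Proposition 1.** *Let $M$ be individually rational with defect $\varepsilon$. With probability at least $1-2\varepsilon s^2$, a uniformly random set of $s$ agents contains no coalition whose members can all strictly gain by redistributing their endowments, or by redistributing their allocated items.*

*Proof.* Call a pair $(i,j)$ bad if $b_j\le b_i$ and $i$ strictly prefers $e_j$ or $M(j)$ to $M(i)$. Both items are then affordable to $i$, so there are at most $2\varepsilon n^2$ bad pairs. By individual rationality, each has $i\ne j$, and so lies in the random set with probability at most $s^2/n^2$. In an improving coalition, a member with the largest budget forms a bad pair with the member whose item she takes. ∎

## 4. Relay Procedure

At any time, each present agent holds one item and one further item lies on a *table*. To make an *offer* to an agent is to swap her item with the one on the table if she weakly prefers the latter. Making offers to everybody is not SIC.

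**Example 1.** Agent 1 has window $(0,3)$ and ranking $e_2\succ_1e_0\succ_1e_1$. Agent 2 has window $(1,2)$ and ranking $e_0\succ_2e_2\succ_2e_1$. Agent 1 takes $e_0$ and leaves $e_1$, which agent 2 refuses. Had agent 1 arrived after time 2, she would have found $e_2$ on the table.

The relay procedure moves the table along the agents in a sequence of *passes*. Given an integer $K$, there is a pass $r$ at each time $t_r=r/K$ in $[L,T)$. The $K$ passes in $[u,u+1)$ form *epoch* $u$. Two kinds of roles are assigned to disjoint sets of identifiers before any report is seen.

- There are $L+1$ ordered lists $B_0,\dots,B_L$, called *teams*. Team $B_{u\bmod(L+1)}$ is on duty in epoch $u$. A team member is an *anchor* if her report makes her a mover with a window of length at most $L$.
- There are $H$ *layers* $C_1,\dots,C_H$ of *shoppers*. Shopper $i$ is invited to a fixed set of passes and has a bonus $\xi_i\in[0,1]$. Given prices $p$, her budget is $b_i=p(e_i)+\xi_i$. She *claims* a pass if she is invited to it and present at its time.

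Agents without a role keep their endowments.

> **Algorithm 1: Relay procedure**
>
> Put $e_0$ on the table. For each pass $r$, at time $t_r$:
>
> 1. If $r$ opens an epoch, place a pointer before the first member of the team on duty.
> 2. *Sweep.* Move the pointer to the next member and *examine* her: if she is present, make her an offer. Repeat until a present anchor has been examined. If the list runs out first, halt for good.
> 3. For $h=1,\dots,H$: if exactly one shopper $i\in C_h$ claims $r$, *serve* her. That is, make her an offer if the item on the table has price at most $b_i$.
>
> Every agent leaves with the item she holds at her departure.

A team member is examined at most once per epoch, and a window of length at most $L$ cannot meet two epochs of the same team. An anchor therefore receives at most one offer, and she accepts it. Hence

$$\text{every completed sweep leaves the endowment of its anchor on the table.}\tag{1}$$

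Two details matter for incentives. Members who are not anchors still receive offers, since otherwise they would pretend to be anchors. A mover with a long window does not end a sweep, so an agent can affect the outcome of a sweep only at the last offer she will ever receive.

**Proposition 2.** *For any fixed parameters and prices, Algorithm 1 is online, IR and SIC. This holds on all instances, whatever the lengths of the windows.*

*Proof.* Pass $r$ consults only agents present at $t_r$, so the algorithm is online. Each agent leaves with the best item, according to her report, among her endowment and the items offered to her. This gives IR. For SIC, let $I'$ arise from $I$ by a misreport of $i$, and suppose that $i$ is offered $x$ in pass $r$ under $I'$. It suffices to show that she is also offered $x$ in pass $r$ under $I$. Note that both of her windows contain $t_r$.

Suppose first that $i$ is a shopper in $C_h$. The pointer movements depend only on the reports of team members. By (1), the same passes reach $C_1$ under $I$ and $I'$, with the same items. The sequence of items leaving a layer depends only on the sequence entering it and on the reports of its members. Thus the same sequence enters $C_h$. Under both instances, $i$ is the only claimant of $r$ in $C_h$ and has the same budget. She is therefore offered $x$ under $I$.

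Suppose now that $i$ belongs to a team $B$, and that $r$ lies in epoch $u$. Under neither instance does she end a sweep in an earlier epoch, as this would require a window of length at most $L$ that meets two epochs of $B$. The pointer therefore moves identically under $I$ and $I'$ until she is examined in epoch $u$, which happens in pass $r$.

By (1), the same items enter $C_1$ in all passes before $r$. The reports of the shoppers are unchanged, so the same items leave $C_H$. Hence every sweep up to that of pass $r$ starts with the same item under both instances. A member of $B$ is offered either the starting item of a sweep or an item left in that sweep by a member ahead of her. By induction along the list, the members ahead of $i$ receive the same offers and make the same swaps up to this moment. So $i$ is offered $x$ under $I$. ∎

From now on, each team has $\lceil 2KT/\varphi\rceil$ members. Together, the teams make up at most a fraction $3(L+1)K/(\varphi m)$ of the agents. In a random market, define
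$$\nu(x)=\frac{\mathbb E[\ell\,\mathbf 1\{\text{mover},\,e=x\}]}{\mathbb E[\ell\,\mathbf 1\{\text{mover}\}]},\qquad\text{so that}\qquad \frac\varphi L\,\pi\le\nu\le\frac L\varphi\,\pi. \tag{2}$$

**Proposition 3.** *In an $(L,\varphi)$-random market, Algorithm 1 halts with probability at most $T\exp(-K/4)$. Moreover, there is an i.i.d. sequence $(X^0_r)$ with law $\nu$, independent of all agents outside the teams, that lists the items entering $C_1$ whenever the algorithm does not halt.*

*Proof.* Define the pointer movements of each epoch regardless of any earlier halt. The times at which a member is examined are determined by the members ahead of her. At any time in $[L,T)$, she is a present anchor with probability $\mathbb E[\ell\,\mathbf 1\{\text{mover}\}]/T\ge\varphi/T$. The probability that an epoch runs out of anchors is thus at most the probability that a binomial variable of mean at least $2K$ is below $K$. By Chernoff's bound, this is at most $\exp(-K/4)$. There are at most $T$ epochs.

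Now go through each team in order, and reveal for each member only the examination, if any, at which she is a present anchor. Given this information, the members are still independent. The endowment of a member who is a present anchor at time $t$ has law $\nu$, whatever $t$ is. Let $X^0_r$ be the endowment of the anchor of pass $r$, or a fresh draw from $\nu$ if there is none. ∎

## 5. Relay Procedure with Learned Prices

Without prices, the first layers may take all the popular items and pass on only the others. We now learn prices that prevent this.

**Theorem 4.** *For all $\varepsilon,\varphi\in(0,1]$ and every positive integer $L$, there is a constant $c_0$ with the following property. If $T\ge c_0$ and $m\ge c_0\ln T$, there is a randomized exchange algorithm with one spare item, depending only on $n,T,L,\varphi,\varepsilon$, such that:*

1. *it is online, IR and SIC on all instances;*
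2. *in every $(L,\varphi)$-random market with $n$ agents and horizon $T$, over any catalogue, its expected defect is at most $\varepsilon$.*

Throughout this section, $\varepsilon,\varphi,L$ are fixed, and constants in $O(\cdot)$ may depend on them. We write $o(1)$ for a quantity that tends to zero as $T\to\infty$ and $m/\ln T\to\infty$, uniformly in $U$, $\mathcal D$ and the prices. Unless stated otherwise, distances between laws are in total variation.

### 5.1 The Parameters

Define the constants
$$\eta=\frac\varepsilon{16},\qquad k=\Bigl\lceil\frac{12L}{\varphi\varepsilon}\Bigr\rceil,\qquad H=\Bigl\lceil\frac{4kL(L+1)}{\eta\varphi}\Bigr\rceil,$$
and set
$$K=\Bigl\lfloor\frac{\eta\varphi m}{3(L+1)}\Bigr\rfloor,\qquad q=\frac kK,\qquad\lambda=\frac{(1-3\eta)n}H.$$
Then $q=o(1)$, and $\lambda qL/T\le1$ for large $m$.

The teams use at most $\eta n$ identifiers. Another $\lfloor\eta n\rfloor$ identifiers are *informants*, who never trade. The layers have independent Poisson sizes of mean $\lambda$ and are filled with the remaining identifiers. If these do not suffice, which has probability $o(1)$, nobody trades. Each shopper gets a uniform bonus in $[0,1]$ and is invited to each pass with probability $q$, all independently.

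Prices are computed at time $L$ from the informants who have already arrived, as described in Section 5.3. Informants cannot affect their own outcome, and nobody else can affect the prices. Part 1 of the theorem therefore follows from Proposition 2.

For part 2, we analyze the layers as if identifiers never ran out and $C_1$ always received the sequence $(X^0_r)$. By Proposition 3, this changes the outcome with probability $o(1)$.

### 5.2 The Flow of Items through the Layers

Prices are independent of the teams and the shoppers, so we treat them as fixed in this subsection. Let $X^h_r$ be the item leaving $C_h$ in pass $r$.

The *record* of a shopper consists of her type, arrival time, bonus and invitations. The records of a layer form a Poisson process, and different layers are independent. Let $\Lambda_r$ be the intensity measure of the records that claim pass $r$. Its total mass is $\beta=\lambda q\,\mathbb E[\ell]/T\le1$. Put $\gamma=\exp(-\beta)\ge1/3$.

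Fix a set $F$ of passes. For $r\in F$, consider the records that claim $r$ and no other pass of $F$. These form independent Poisson processes, since they lie in disjoint sets. As invitations are independent, the $\Lambda_r$-mass of the records that also claim another given pass is at most $q$. This gives the following fact.

> **(∗)** The layer can be coupled with independent Poisson processes $(Z_r)_{r\in F}$ of intensities $\Lambda_r$ so that, except with probability at most $2|F|^2q$, no record claims two passes of $F$ and the claimants of each $r\in F$ are exactly $Z_r$.

**Definition 4.** An *ideal shopper facing* a law $\sigma$ on $U$ has a type drawn from $\mathcal D$, a uniform bonus, and an arrival time uniform in $[0,1/K)$. At each multiple of $1/K$ in her window, independently with probability $q\gamma$, she is served with a fresh draw from $\sigma$ on the table. We write $\mu_p(\sigma)$ for the law of her final item.

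Given her type and arrival time, she is served at most $LKq=kL$ times in expectation. Let $\kappa=\lambda/(TK)\le1$.

**Proposition 5.** *Suppose that the items entering a layer are i.i.d. with law $\sigma$ and independent of the layer. Let $S$ be a set of at most $s$ passes at times at least $2L$. The joint law of the items leaving the layer in these passes is within $O_s(q)$ of independent draws from the law*
$$\sigma+\kappa\,(\pi-\mu_p(\sigma)).$$

*Proof.* Reveal the claimants of the passes in $S$. By (∗), up to an error $O_s(q)$, they form independent processes $Z_r$. Let $S'$ be the set of passes outside $S$ that they claim. Each claimant claims each of at most $LK$ other passes independently with probability $q$. Hence $\mathbb E|S'|^2=O_s(1)$. The probability that two of them share a pass of $S'$, or that one claims a second pass of $S$, is $O_s(LKq^2+q)=O_s(q)$.

The unrevealed records form an independent Poisson process on the records that claim no pass of $S$. Apply the argument for (∗) to this process, with $F=S\cup S'$. Up to another error $O_s(q)$, each pass of $S'$ is free of further claimants independently with probability $\gamma$.

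Up to these errors, the outputs in $S$ use disjoint sets of inputs, and are generated independently by the following experiment. If $|Z_r|\ne1$, the output of pass $r$ equals its input. Otherwise the single claimant is served at each earlier pass she claims with probability $\gamma$, on fresh draws from $\sigma$, and is then served at $r$. Since $t_r\ge2L$, every earlier multiple of $1/K$ in her window is the time of a pass.

It remains to compute the output law of this experiment. Consider an ideal shopper with her arrival time set to $a\in\mathbb R$. For a multiple $t$ of $1/K$, let
$$f_x(a,t)=\mathbb E\bigl[\mathbf 1\{\text{served at }t\}\,(\mathbf 1\{\text{she leaves }x\text{ on the table}\}-\mathbf 1\{\text{she finds }x\text{ on the table}\})\bigr].$$
The event that $Z_r$ consists of a single record $\omega$ has measure $\gamma\Lambda_r(d\omega)$. Arrival times have density $1/T$ on $[t_r-L,t_r]$, and $f_x(\cdot,t_r)$ vanishes outside this interval. Therefore
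$$\Pr(\text{output}=x)-\sigma(x)=\frac\lambda T\int_{\mathbb R}f_x(a,t_r)\,da.$$
Shifting both arguments of $f_x$ by $1/K$ does not change it, so
$$\int_{\mathbb R}f_x(a,t_r)\,da=\int_0^{1/K}\sum_tf_x(a,t)\,da=\frac{\pi(x)-\mu_p(\sigma)(x)}K.$$
The last equality holds because the sum telescopes: over her stay, a shopper contributes her endowment and removes her final item. ∎

Define $\nu_0=\nu$ and
$$\nu_h=\nu_{h-1}+\kappa\,(\pi-\mu_p(\nu_{h-1})).\tag{3}$$
These are probability laws, as they are output laws of the experiment above. By (2) and (3), we have $\nu_h\le D\pi$ for all $h\le H$, where $D=L/\varphi+H$.

**Proposition 6.** *Fix $h\le H$ and $s$. Uniformly over sets $S$ of at most $s$ passes at times at least $(h+1)L$, the law of $(X^h_r)_{r\in S}$ is within $o(1)$ of independent draws from $\nu_h$.*

*Proof.* We use induction on $h$, for all $s$ at once. The case $h=0$ is exact. For $h\ge1$, condition on the records of $C_h$, which are independent of $(X^{h-1}_r)$. The outputs in $S$ depend only on the inputs in $S\cup S'$, with $S'$ as in the previous proof. These passes have times at least $hL$, and $\mathbb E|S\cup S'|\le s(1+kL)$.

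Fix $s'$. By Markov's inequality and the induction hypothesis for $s'$, replacing the inputs with independent draws from $\nu_{h-1}$ changes the law of the outputs by at most $s(1+kL)/s'+o(1)$. Proposition 5 applies after this replacement. Since $s'$ is arbitrary, the claim follows. ∎

### 5.3 Learning the Prices

Prices with $\mu_p(\nu)=\pi$ would make (3) stationary. A sample may miss almost the whole catalogue, however, so we cannot aim to balance each item. We balance a bounded number of classes instead, and show that imbalances inside the classes hardly matter.

Fix a small constant $\theta\in(0,1)$ and let $g=\lceil\theta^{-18}\rceil$. A *random test* is the set $Q=\{x:x\succeq y\}$, where $\succ$ is the ranking of a random agent and $y$ is the endowment of an independent one. The first $2g$ informants provide independent tests $Q_1,\dots,Q_g$. The *class* of an item is its pattern of membership in these tests. There are $J=2^g$ classes, some possibly empty. For laws $\sigma,\sigma'$, let
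$$\|\sigma-\sigma'\|=\sum_{\text{classes }c}|\sigma(c)-\sigma'(c)|.$$
All prices below are constant on classes.

**Proposition 7.** *There are prices in $[0,J]$ with $\|\mu_p(\nu)-\pi\|=0$.*

*Proof.* Let $z_p(c)=\mu_p(\nu)(c)-\pi(c)$, so that $\sum_cz_p(c)=0$. The bonus has no atoms, so $z_p$ is continuous in $p$. By Brouwer's theorem, the map that sends $p$ to $p+z_p$, with each coordinate clipped to $[0,J]$, has a fixed point. At this point, $z_p(c)\ge0$ if $p(c)>0$, and $z_p(c)\le0$ if $p(c)<J$.

If no price equals $0$, or no price equals $J$, all the $z_p(c)$ have the same sign and hence vanish. Otherwise the $J$ prices span $[0,J]$ and leave a gap longer than $1$. Let $P$ be the set of items priced above the gap. Only agents endowed with an item of $P$ can afford one, so $\mu_p(\nu)(P)\le\pi(P)$. As $z_p\ge0$ on the classes of $P$, it vanishes on them. On the other classes $z_p\le0$, and the total is zero, so it vanishes there too. ∎

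Round these prices down to multiples of $\theta$. This changes the affordability of a given draw with probability at most $\theta$, so the rounded prices satisfy $\|\mu_p(\nu)-\pi\|\le2kL\theta$.

The algorithm finds comparable prices by simulating ideal shoppers facing $\nu$. The remaining informants who arrived before time $L$ are independent samples from $\mathcal D$, and they provide everything that is needed:

- A type is obtained from one informant.
- For a draw from $\nu$, take informants until one is a mover and passes a coin toss of probability $\ell/L$, and return her endowment.
- For an event of probability $\gamma$, take a Poisson number of informants with mean $\lambda qL/T$, mark each with probability $\ell/L$, and check that none is marked. This is needed only at the times selected by the coins of probability $q$.

Each simulation uses $O(1)$ informants in expectation. The number of price vectors in $[0,J]^J$ with entries that are multiples of $\theta$ depends only on $\theta$. By Chebyshev's inequality and a union bound, a number of simulations depending only on $\theta$ estimates $\|\mu_p(\nu)-\pi\|$ within $\theta$ for all these vectors, with probability at least $1-\theta$. The algorithm picks the vector with the smallest estimate.

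If the informants run out, all prices are set to zero. This has probability $o(1)$, because the number available is binomial with mean $\lfloor\eta n\rfloor L/T\to\infty$. Thus, with probability at least $1-\theta-o(1)$,
$$\|\mu_p(\nu)-\pi\|=O(\theta).\tag{4}$$

The next proposition says that a typical agent can hardly distinguish two laws that agree on classes.

**Proposition 8.** *With probability at least $1-\theta$ over the tests, the following holds for all laws $\sigma,\sigma'\le D\pi$, all prices $p$ constant on classes, and all unions of classes $P$:*
$$\mathbb E_{\succ}\max_{b,\,y}\ \bigl|(\sigma-\sigma')(\{x\in P:\ p(x)\le b,\ x\succ y\})\bigr|\ \le\ \|\sigma-\sigma'\|+10D\theta.\tag{5}$$
*Here $\succ$ is the ranking of a fresh agent drawn from $\mathcal D$.*

*Proof.* Let $\Gamma(x,x')$ be the probability that a random test contains both $x$ and $x'$, and let $\hat\Gamma(x,x')$ be the fraction of $Q_1,\dots,Q_g$ that do. Then $\mathbb E|\Gamma(x,x')-\hat\Gamma(x,x')|\le g^{-1/2}\le\theta^9$. By Markov's inequality, with probability at least $1-\theta$,
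$$\sum_{x,x'}\pi(x)\pi(x')\,|\Gamma(x,x')-\hat\Gamma(x,x')|\le\theta^8.$$
Assume this. Call a signed measure $\tau$ *balanced* if $|\tau|\le2D\pi$ and $\tau(c)=0$ for every class $c$. Such a measure vanishes on each $Q_j$. For a fresh random test $Q$, it follows that
$$\mathbb E\,\tau(Q)^2=\sum_{x,x'}\tau(x)\tau(x')\bigl(\Gamma(x,x')-\hat\Gamma(x,x')\bigr)\le4D^2\theta^8,$$
and so $\mathbb E|\tau(Q)|\le2D\theta^4$.

We next pass from a random threshold to all thresholds. Let $Y$ be an upper set of a ranking $\succ$. If $\pi(Y)>\theta^2$, the items $y\in Y$ with $\pi(\{x\in Y:y\succ x\})\le\theta^2$ have total $\pi$-mass above $\theta^2$. For each of them, $\tau(\{x:x\succeq y\})$ is within $2D\theta^2$ of $\tau(Y)$. Hence
$$|\tau(Y)|\le2D\theta^2+\theta^{-2}\,\mathbb E_{y\sim\pi}|\tau(\{x:x\succeq y\})|.$$
This also holds trivially if $\pi(Y)\le\theta^2$. Therefore $\mathbb E_\succ\max_Y|\tau(Y)|\le4D\theta^2$ for every balanced $\tau$.

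We then pass to all budgets. The sets $A_b=\{x\in P:p(x)\le b\}$ are nested unions of classes. For each integer $j\ge0$, select the smallest one whose $\pi$-mass lies in $[j\theta,(j+1)\theta)$, if there is one. At most $2/\theta$ sets are selected, and every $A_b$ exceeds a selected set by $\pi$-mass at most $\theta$. The restriction of $\tau$ to a selected set is balanced, so
$$\mathbb E_\succ\max_{b,Y}|\tau(A_b\cap Y)|\le2D\theta+\frac2\theta\cdot4D\theta^2=10D\theta.$$

Finally, for $x$ in a class $c$, let $\bar\tau(x)=\pi(x)(\sigma(c)-\sigma'(c))/\pi(c)$, with $\bar\tau(x)=0$ if $\pi(c)=0$. Then $\sigma-\sigma'-\bar\tau$ is balanced and $\sum_x|\bar\tau(x)|=\|\sigma-\sigma'\|$. This gives (5). ∎

For a real or ideal shopper, let $G$ be the set of items that she can afford and strictly prefers to her final item. Her *regret* is $\pi(G)$.

**Proposition 9.** *Suppose that (4) and the conclusion of Proposition 8 hold. For every $h\le H$, an ideal shopper facing $\nu_h$ has expected regret at most $3L/(\varphi k)+O(\theta)$.*

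*Proof.* Let $\sigma\le D\pi$ be a law and let $P$ be a union of classes. Replace the draws of an ideal shopper from $\sigma$ with draws from $\nu$, one at a time. Consider one replacement and condition on everything else. Let $y$ be her best item among her endowment and her other affordable draws, and let $Y$ be the set of affordable items that she strictly prefers to $y$.

The probability that her final item lies in $P$ changes by $|(\sigma-\nu)(Y\cap P)|$ if $y\notin P$, and by $|(\sigma-\nu)(Y\setminus P)|$ if $y\in P$. Given her type, there are at most $kL$ draws in expectation. Applying (5) to $P$ and to its complement gives
$$|\mu_p(\sigma)(P)-\mu_p(\nu)(P)|\le2kL\,(\|\sigma-\nu\|+10D\theta).$$
The norm $\|\mu_p(\sigma)-\mu_p(\nu)\|$ is twice the maximum of the left side over $P$. By (3), (4) and $\kappa\le1$,
$$\|\nu_h-\nu\|\le(1+4kL)\,\|\nu_{h-1}-\nu\|+O(\theta).$$
As $H$ does not depend on $\theta$, we obtain $\|\nu_h-\nu\|=O(\theta)$ for all $h\le H$.

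Now suppose that a shopper facing $\nu_h$ is served $V$ times. The quantity $\nu_h(G)$ is at most the probability that one more draw is affordable and strictly better than all her earlier affordable draws. By symmetry among the $V+1$ draws, $\mathbb E\,\nu_h(G)\le\mathbb E[1/(V+1)]$. Her window contains at least $K-1$ multiples of $1/K$, so $V$ dominates a binomial variable with parameters $K-1$ and $q\gamma$. Thus
$$\mathbb E\,\nu_h(G)\le\frac1{Kq\gamma}\le\frac3k.$$
By (5), $\mathbb E\,\nu(G)\le3/k+O(\theta)$. We conclude with $\pi\le(L/\varphi)\nu$ from (2). ∎

### 5.4 The Defect of the Allocation

*Proof of Theorem 4, part 2.* With probability at least $1-2\theta-o(1)$, the tests and prices satisfy the hypotheses of Proposition 9. Fix such tests and prices.

We use the Mecke formula (Last & Penrose, 2017). It says that the expected total regret of $C_h$ is $\lambda$ times the expected regret of one extra shopper, with an independent record, added to $C_h$. With probability $1-(H+1)L/T=1-o(1)$, she arrives in $[HL,T-L]$. The set $F$ of passes that she claims satisfies $\mathbb E|F|^2=O(1)$.

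By (∗), up to an error $o(1)$, she is served at each pass of $F$ independently with probability $\gamma$. The items entering $C_h$ are independent of her record and of her layer. By Proposition 6, truncating $|F|$ as in its proof, the items in the passes of $F$ are within $o(1)$ of independent draws from $\nu_{h-1}$. Up to a shift in time, she is therefore within $o(1)$ of an ideal shopper facing $\nu_{h-1}$. By Proposition 9, her expected regret is at most $3L/(\varphi k)+O(\theta)+o(1)$.

To bound the defect, give budget $J$ to every agent who is not a shopper. Prices and budgets then support the allocation. In expectation, these agents contribute at most $3\eta+o(1)$.

For a shopper $i$, we must count the items $e_j$ that lie in her set $G$. The spare item, her own endowment and those of the informants number at most $\eta n+2$. Given the prices and her record, the other endowments are i.i.d. with law $\pi$, and the possible sets $G$ form a nested family. For $n'$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the largest difference between frequency and probability over such a family exceeds $t$ with probability at most $2\exp(-2n't^2)$. The expected number of these endowments in $G$ is thus at most $n\,\mathbb E\,\pi(G)+O(\sqrt n)$.

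The defect never exceeds $2$, so the exceptional events contribute $O(\theta)+o(1)$. Altogether, the expected defect is at most
$$4\eta+\frac{3L}{\varphi k}+O(\theta)+o(1)\le\frac\varepsilon2+O(\theta)+o(1).$$
Choose $\theta$ so that the second term is at most $\varepsilon/4$, and then $c_0$ so that the third is at most $\varepsilon/4$. ∎

## 6. Relay Procedures for Independent Tastes

The constant $c_0$ obtained above is very large. When tastes are independent, prices are unnecessary and the rates are explicit.

In this section, $U$ consists of $n$ fixed, distinct endowments and the agents are independent. Each has a stay in $[1,L]$ and an arrival time uniform on $[0,T]$, independent of her stay and ranking. The *loss* of $M$ is
$$\frac1{n^2}\sum_i|\{j:e_j\succ_iM(i)\}|.$$
It is essentially the average rank divided by $n$, and it bounds the defect from above. Every agent outside the teams is now a shopper who forms a layer by herself and is invited to all passes. All prices are zero.

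**Proposition 10.** *Suppose that each agent is a mover with probability at least $\varphi$, and that her ranking of the items other than her own is uniform and independent of her window. With $K=\lceil\sqrt m+8\ln T\rceil$, Algorithm 1 has expected loss*
$$O_{L,\varphi}\Bigl(\frac1{\sqrt m}+\frac{\ln T}m+\frac1T\Bigr).$$

*Proof.* If there are too few agents to fill the teams, the bound is trivial. Otherwise consider a shopper $i$. An item enters the layers ahead of her only as the endowment of one of their members, or as the endowment of the current anchor, who held it until then. So no item reaches $i$ twice, and $e_i$ never does.

If her window lies in $[L,T]$ and the algorithm does not halt, she is offered at least $K-1$ distinct items. Given her window, these are determined by the other agents. The expected number of items that she prefers to all of them is therefore at most $n/K$. The halting bound of Proposition 3 holds here with the same proof. Hence the expected loss is at most
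$$\frac{3(L+1)K}{\varphi m}+\frac{2L}T+T\exp(-K/4)+\frac1K,$$
which is of the stated order. ∎

When the whole ranking is uniform, movers are too rare to be used. A group of ordinary agents can still erase the past, provided that each group is used only once.

**Proposition 11.** *Suppose that each ranking of $U\cup\{e_0\}$ is uniform and independent of the agent's window. There is an online, IR and SIC algorithm with one spare item whose expected loss is*
$$O_L\Bigl(\frac{\sqrt{n\ln n}}m+\frac1T\Bigr).$$

*Proof.* We may assume that $m$ exceeds a large multiple of $\sqrt{n\ln n}$. Let $K=\lceil m/\sqrt{n\ln n}\rceil$, and give each pass its own team of $\lceil6T\ln n\rceil$ members. The sweep makes an offer to every present member in order. Call it *constant* if, according to their reports, it would end with the same item for every starting item in $U\cup\{e_0\}$. That item is then the endowment of a member. The pass visits the shoppers only if its sweep is constant, and the algorithm never halts.

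This algorithm is clearly online and IR. A team member can receive only one offer, and her report is not consulted before it. The items entering the layers depend only on the reports of team members, so the argument of Proposition 2 applies to the shoppers. Thus the algorithm is SIC.

Run a sweep from $e_0$ and from another item in parallel. Each member is present and accepts both current items with probability at least $1/(3T)$, in which case the two runs merge. By a union bound, a sweep fails to be constant with probability at most $n(1-1/(3T))^{6T\ln n}\le1/n$. Arguing as in Proposition 10, the expected loss is at most
$$\frac{KT\lceil6T\ln n\rceil}n+\frac{2L}T+\frac Kn+\frac1K.$$
Substituting $T=n/m$ gives the claim. ∎

## 7. Markets without a Usable Spare Item

We finally check that the assumptions of Theorem 4 cannot simply be dropped.

**Proposition 12.** *Fix distinct endowments, rankings, and stays of length at most $L$. Let the arrival times be independent and uniform on $[0,T]$. Suppose that there is no spare item, or that every agent ranks it below her endowment. Under any online, IR and SIC algorithm, each agent trades with probability at most $4L/T$.*

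*Proof.* It suffices to consider deterministic algorithms. All rankings used below place the spare item, if there is one, below the endowment. By IR it is never allocated, so every endowment is.

We first show that if $i$ receives $e_j$ with $j\ne i$, then their windows meet. Feasibility gives $a_j<d_i$. Put $v_0=j$ and $v_1=i$. Suppose that $v_1,\dots,v_s$ receive $e_{v_0},\dots,e_{v_{s-1}}$ respectively, and that each of $v_1,\dots,v_{s-1}$ ranks the item she receives first and her endowment second. Change the ranking of $v_s$ in the same way. By SIC she still receives $e_{v_{s-1}}$. By IR, the agents $v_{s-1},\dots,v_1$ in turn still receive their items. Let $v_{s+1}$ be the agent who now receives $e_{v_s}$.

This agent differs from $v_1,\dots,v_s$, so the process ends with $v_{s+1}=j$. Truncate the last instance at $d_j$. Agent $j$ still receives $e_{v_s}$, so $v_s$ belongs to the truncated instance. If $s>1$, then by IR she receives $e_{v_{s-1}}$ there, so $v_{s-1}$ belongs to it as well. Continuing, $v_1=i$ belongs to it, which means that $a_i<d_j$.

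Now fix all agents except $i$. Suppose that $i$ receives $x\ne e_i$ with a window ending at time $w$, and $y\ne e_i$ with a window starting at time $w+3L$ or later. By the first step, the owner of $x$ leaves before $w+L$, and the owner of $y$ arrives after $w+2L$.

Let $I$ be the instance in which the window of $i$ covers both windows and her ranking begins $y\succ_ix\succ_ie_i$. By SIC she receives $y$. So $x$ goes to another agent, who leaves before $w+2L$ by the first step. Since the algorithm is online, this agent also receives $x$ in $I_{<w+2L}$. But in that instance $y$ is absent, and $i$ can obtain $x$ by making her earlier report. This contradicts SIC.

Hence the arrival times at which $i$ trades lie in an interval of length $4L$. ∎

**Corollary 13.** *Theorem 4 is false without the spare item, even if all agents are movers. It is also false with the spare item but without the condition on movers.*

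*Proof.* Let endowments be uniform on a catalogue so large that they are distinct with probability tending to $1$. Let each agent rank her endowment last in $U$ and, in the second case, rank the spare item below it. Among any two agents who keep their distinct endowments, one with the larger budget can afford the other's item and prefers it. By Proposition 12, the expected defect is at least $1/2-o(1)$ as $n,T\to\infty$. ∎

## 8. Conclusion and Future Works

In thick random markets with movers, one spare item reconciles exact incentives and individual rationality with near efficiency. The horizon may be exponentially long in the arrival rate. Table 1 summarizes the results.

| Mechanism | Assumptions on items and rankings | Guarantee in expectation |
|---|---|---|
| Any, without a spare item | Distinct endowments | At most a $4L/T$ fraction trades (Prop. 12) |
| Relay with learned prices | Unknown i.i.d. types with movers | Defect at most $\varepsilon$ if $T\ge c_0$ and $m\ge c_0\ln T$ (Thm. 4) |
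| Relay with zero prices | Independent uniform tastes with movers | Loss $O(m^{-1/2}+(\ln T)/m+1/T)$ (Prop. 10) |
| Relay with single-use teams | Independent uniform rankings | Loss $O(\sqrt{n\ln n}/m+1/T)$ (Prop. 11) |

*Table 1: Online, IR and SIC mechanisms under uniform arrivals and stays in $[1,L]$.*

Several questions remain. We do not know whether $c_0$ can be made polynomial in $1/\varepsilon$, $1/\varphi$ and $L$. We also do not know whether the arrival rate must grow with $\ln T$, or whether a mechanism could recover after running out of anchors. Finally, Proposition 11 needs an arrival rate above $\sqrt{n\ln n}$ because its teams cannot be reused, and it is open whether a polynomial rate is necessary for uniform rankings.
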